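# A Minimax Deep Risk Estimator for Known Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how statistical errors accumulate in a deep network of known operators and learned Barron-type layers when each learned layer has its own training sample. For $m$ nonexpansive learned layers of risk $r$, the deep risk estimator of Maier et al. gives a bound exponential in $m$, and the classical telescoping argument gives $m^2r$. We show that, once the samples are moderately large, the optimal order is $m^{3/2}r$. It is attained by fitting the layers jointly on the same data, whereas fitting them separately cannot improve on $m^2r$. For general layer risks $r_l$ and downstream Lipschitz factors $\Lambda_l$, the optimal risk is $\big(\sum_l(\Lambda_l^2r_l)^{2/3}\big)^{3/2}$, up to logarithms and a term of order $1/N$ in the sample size. The known operators may be arbitrary Lipschitz maps, and the input distribution is unknown. We illustrate the result on unrolled computed tomography reconstruction.

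## 1 Introduction

Many processing chains in imaging and physics alternate between steps that are understood analytically and steps that must be inferred from data. Known operator learning keeps the former fixed and trains only the latter (Maier et al., 2019). A basic question is how the errors of the trained steps combine at the output.

Maier et al. (2026, Theorem 1) give an answer for $L$ layers with Lipschitz constants $\ell_l$. Let $\mathcal L$ be the set of learned layers and put $\Lambda_l=\prod_{j>l}\ell_j$. They assume that each learned layer has squared error at most $r_l$, where $r_l$ is a Barron-type bound for $N$ samples, and prove

$$
\mathbb E\|f(X)-\hat f(X)\|^2\le\sum_{l\in\mathcal L}A_lr_l,\qquad A_l=2^{\min\{L-1,\,L-l+1\}}\Lambda_l^2. \tag{1}
$$

The powers of two can be removed by a standard argument. Applying Minkowski's inequality to their error recursion gives the bound

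$$
R_{\rm sep}=\Big(\sum_{l\in\mathcal L}\Lambda_l\sqrt{r_l}\Big)^2. \tag{2}
$$

This is at most (1), by Cauchy–Schwarz and $\sum_{l\le L}\Lambda_l^2/A_l=1$. Nothing better follows from the layer risks alone, since $u_l(z)=\ell_lz$ and $\hat u_l(z)=\ell_lz+\sqrt{r_l}$ give equality. We therefore treat (2) as the bound to beat.

In this paper, we start from the conditions behind Barron's layer bound: each learned layer is a mixture of neurons and comes with $N$ noisy input–output pairs. We show that these same data support the smaller leading term

$$
R=\Big(\sum_{l\in\mathcal L}(\Lambda_l^2r_l)^{2/3}\Big)^{3/2}. \tag{3}
$$

The layers need not be related to each other. No end-to-end labels or interactive queries are used.

**Contributions.**

1. We prove a deep risk estimator with leading term (3), up to logarithms. For balanced layers there is no logarithmic loss in this term (Theorem 1).
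2. We prove a corresponding lower bound for all estimators and all profiles of Lipschitz constants (Theorem 2a).
3. We show that separately trained layers cannot beat (2), so the gain requires joint training (Theorem 2b).
4. We deduce that the leading sample requirement per layer is cubic in the number of learned layers. It is quartic under (2) and exponential under (1).

## 2 Related Work

Barron (1994) proved the single-layer bound on which (1) rests. Telescoping bounds such as (2) are standard. They appear, for example, for compositions of Barron functions (Lee et al., 2017) and for learned dynamics (Asadi et al., 2018). Compositions trained on end-to-end labels are treated by Bartlett et al. (2017), Schmidt-Hieber (2020) and Jacot et al. (2025). The last of these obtain a plain sum of layer norms, but their observation model differs from ours. Yamane et al. (2021) study two-stage learning from unpaired samples.

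The closest analogue of our result is in imitation learning. With known transitions and finitely many states, Rajaraman et al. (2020, 2021) lower the exponent of the horizon from $2$ to $3/2$. Their argument uses exact expert labels and the small mass of unvisited states, neither of which is available here. Our gain is closer in mechanism to divide-and-conquer regression, where local fits are tuned to the total sample size (Zhang et al., 2015). There the fits share one target and are averaged. Here they have different targets and are composed nonlinearly.

The proof borrows several tools:

- Maurey's sampling argument (Pisier, 1981), used for compositions by Jacot et al. (2025);
- the information chain rule for risk bounds (Yang and Barron, 1999);
- conditioning on a little side information to remove correlations (Montanari, 2008; Raghavendra and Tan, 2012);
- replacing a process by a Markov process with the same marginals (Gyöngy, 1986);
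- an exponential inequality of Pinelis (1994).

The lower bound embeds a convex aggregation problem of the kind studied by Tsybakov (2003). To our knowledge, the rate (3) and its optimality are new.

## 3 Known Operator Networks

The target is $f=u_L\circ\dots\circ u_1$, where $u_l:\mathcal D_{l-1}\to\mathcal D_l$ and the $\mathcal D_l$ are compact convex subsets of Euclidean spaces. The input $X$ has an arbitrary unknown distribution $\mu$. We write $X_1=X$ and $X_{l+1}=u_l(X_l)$. Layers outside $\mathcal L$ are known, and $m=|\mathcal L|\ge1$.

**Assumption 1 (Lipschitz layers).** Each $u_l$ is $\ell_l$-Lipschitz, with $\ell_l>0$.

**Assumption 2 (Barron-type layers).** For $l\in\mathcal L$,

$$u_l=\phi_l+C_lg_l,\qquad g_l\in\overline{\operatorname{conv}}\,\mathcal H_l .$$

Here $C_l>0$, and $\phi_l$ is a known continuous map, possibly zero. The neuron set $\mathcal H_l$ consists of continuous vector-valued maps of norm at most one. In the supremum norm, it is compact and contains an $N^{-1/2}$-net with at most $e^{D_l}$ elements, where $D_l\ge1$.

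**Assumption 3 (Layerwise samples).** For each $l\in\mathcal L$ we observe $N$ i.i.d. pairs $(Z,Y)$, independently across layers. The input $Z$ has the law of $X_l$, and

$$\mathbb E[Y\mid Z]=u_l(Z),\qquad \|Y-\phi_l(Z)\|\le\sigma_l,\qquad \sigma_l\ge C_l .$$

We call the domains, the known maps, the neuron sets and the constants the *architecture*. It is available to the learner. A *network of widths* $(n_l)$ keeps the known operators and has learned layers

$$
\hat u_l=\Pi_l\circ\Big(\phi_l+\frac{C_l}{n_l}\sum_{i=1}^{n_l}h_{l,i}\Big),\qquad h_{l,i}\in\mathcal H_l,
$$

where $\Pi_l$ is the Euclidean projection onto $\mathcal D_l$.

**Notational note.** For ReLU or logistic neurons with bounded weights, $D_l$ is of order $\log(eN)$ times the number of parameters per neuron. Barron's bound then reads $C_l^2/n_l+\sigma_l^2n_lD_l/N$. This is the expression $C_l^2/n_l+\kappa_lp_l\log N/N$ used by Maier et al. (2026). Its minimum over $n_l>0$ is $2r_l$, where from now on

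$$r_l=C_l\sigma_l\sqrt{D_l/N}.$$

We use these $r_l$ in (2) and (3). The letter $c$ denotes positive absolute constants whose values may change.

## 4 A Minimax Deep Risk Estimator

Put

$$
\Gamma=\sum_{l\in\mathcal L}\Lambda_lC_l\sqrt{D_l},\qquad 
\Sigma=\Big(\sum_{l\in\mathcal L}\Lambda_l^2\sigma_l^2\Big)^{1/2},\qquad \lambda=\log(eN).
$$

**Theorem 1 (Deep risk estimator).** For every architecture and all widths $(n_l)$, there is a randomized training procedure that returns a network $\hat f$ of these widths such that, whenever Assumptions 1–3 hold,

$$
\mathbb E\|f(X)-\hat f(X)\|^2\le2\sum_{l\in\mathcal L}\Lambda_l^2\frac{C_l^2}{n_l}+c\,\mathcal E,
$$

where

$$
\mathcal E=\min\Big\{\lambda^3R+\lambda^4\frac{\Gamma^2}{N},\quad \frac{\Gamma\Sigma}{\sqrt N}+\lambda^2\frac{\Gamma^2}{N},\quad R_{\rm sep}\Big\}. \tag{4}
$$

The expectation is over the samples, the procedure and an independent test input.

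The third entry ensures that the result is never worse than (1) by more than an absolute constant. The improvement lies in the first two entries. By Hölder's inequality, $R\le\sqrt m\sum_l\Lambda_l^2r_l$, so in additive form the powers of two in (1) give way to $\sqrt m$. Known operators enter only through the factors $\Lambda_l$.

Call the layers *balanced* if $D_l$ and $C_l/(\Lambda_l\sigma_l^2)$ do not depend on $l\in\mathcal L$. In that case $\Gamma\Sigma/\sqrt N=R$, and the leading term has no additional logarithm.

The proof is in Appendix A. It splits the error of each layer into a fluctuation and a systematic part. Fluctuations add in squares. The systematic parts are controlled by the information that the data carry about one short random description of the whole network, and all layers share this information budget.

**Theorem 2 (Optimality).** Fix $L,\mathcal L,N$ and any constants $\ell_l,C_l,\sigma_l,D_l$ such that $\sigma_l\ge2C_l$, $r_l\le C_l^2$ and $D_l\ge8\log(4Nm)$ for $l\in\mathcal L$.

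(a) There is an architecture with these constants on which every estimator of $f$ has worst-case risk at least $cR/\log^3(eNm)$. For balanced layers the lower bound is $cR$.

(b) Suppose that $D_l$ and $\sigma_l/C_l$ do not depend on $l$. There is an architecture with these constants on which the worst-case risk is at least $cR_{\rm sep}$ whenever each $\hat u_l\in\phi_l+C_l\overline{\operatorname{conv}}\,\mathcal H_l$ is computed from the sample of layer $l$ alone.

Both statements hold even if $\mu$ is known.

The proof is in Appendix B. Substituting equal constants into both theorems gives the exact order.

**Corollary 1 (Three-halves law).** Let all $\ell_l=1$, and let the learned layers share the constants $C$, $\sigma\ge2C$ and $D\ge8\log(4Nm)$. Suppose $N\ge D\max\{\sigma^2/C^2,\,m\lambda^4\}$. Then the largest minimax risk over such architectures is

$$\Theta\big(m^{3/2}\,C\sigma\sqrt{D/N}\big).$$

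For separate training as in Theorem 2b, the risk is larger by a factor of at least $c\sqrt m$.

## 5 Computed Tomography Application

The filtered backprojection network of Maier et al. (2026) has one learned layer, so errors do not accumulate there. They do accumulate in unrolled reconstruction.

Let $\mathbf A$ be the projection matrix, $x$ the measurements and $y$ the current image. Consider $m$ stages. Each consists of the known step

$$y\mapsto\Pi\big(y-\tau\mathbf A^\top(\mathbf Ay-x)\big),\qquad 0<\tau\le2/\|\mathbf A\|^2,$$

where $\Pi$ clips the pixel values to a fixed interval, followed by a learned nonexpansive correction of $y$. Suppose the corrections satisfy Assumptions 2 and 3 with common constants.

Use the state $(\rho x,y)$ with $\rho=m\tau\|\mathbf A\|$. Since $\|\mathrm{Id}-\tau\mathbf A^\top\mathbf A\|\le1$, each known step is $(1+1/m)$-Lipschitz, and hence $\Lambda_l\le e$. For sufficient widths, Theorem 1 guarantees risk $\varepsilon$ once

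$$
N\ge c\Big(\frac{m^3C^2\sigma^2D}{\varepsilon^2}+\frac{m^2C^2D\lambda^2}{\varepsilon}\Big).
$$

In the leading term, (2) requires $m^4$ in place of $m^3$, and (1) requires a factor exponential in $m$.

## 6 Discussion

Theorem 2b shows that good individual layers need not form a statistically optimal network. Separate fits can all err in the same direction. Joint training limits this effect.

The analysis has four limitations. First, the procedure comes from a minimax argument and is not claimed to be computationally efficient. Second, it uses layerwise samples and the structure in Assumption 2, whereas (1) takes the layer risks as given. The equality case of (2) shows that some such additional information is necessary. Third, we do not know whether the term $\Gamma^2/N$ is needed, and a logarithmic gap remains for unbalanced layers. Fourth, optimality refers to the worst architecture with the given constants. Particular architectures, such as low-dimensional ones, can admit faster rates.

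## 7 Conclusion

Under optimal training, the amplified layer risks of a known operator network combine in the $\ell_{2/3}$ quasi-norm, up to logarithms and a term of order $1/N$. Under separate training they combine in the $\ell_{1/2}$ quasi-norm. An efficient algorithm with the optimal rate remains to be found.

## Broader Impact

These results may inform data collection for modular scientific pipelines. They concern average error under the stated sampling model and do not certify individual medical reconstructions.

## References

- K. Asadi, D. Misra, M. Littman (2018). Lipschitz continuity in model-based reinforcement learning. *ICML*.
- A. Barron (1994). Approximation and estimation bounds for artificial neural networks. *Machine Learning* 14.
- P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- I. Gyöngy (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.
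- A. Jacot, S. H. Choi, Y. Wen (2025). How DNNs break the curse of dimensionality: compositionality and symmetry learning. *ICLR*. arXiv:2407.05664.
- H. Lee, R. Ge, T. Ma, A. Risteski, S. Arora (2017). On the ability of neural nets to express distributions. *COLT*.
- A. Maier et al. (2019). Learning with known operators reduces maximum training error bounds. *Nature Machine Intelligence* 1.
- A. Maier, M. Hasan, P. Conrad, P. A. Pérez Toro (2026). A deep risk estimator for known operator learning. arXiv:2605.08517.
- A. Montanari (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
- P. Raghavendra, N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
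- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
- N. Rajaraman, Y. Han, L. Yang, K. Ramchandran, J. Jiao (2021). Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948.
- J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- A. Tsybakov (2003). Optimal rates of aggregation. *COLT*.
- I. Yamane, J. Honda, F. Yger, M. Sugiyama (2021). Mediated uncoupled learning: learning functions without direct input-output correspondences. arXiv:2107.08135.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
- Y. Zhang, J. Duchi, M. Wainwright (2015). Divide and conquer kernel ridge regression. *JMLR* 16.

## Appendix A: Proof of Theorem 1

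We bound the Bayes risk under every finitely supported prior and then apply a separation argument.

### A.1 Setup

**Normalization.** Rescale each $\mathcal D_l$ by $\Lambda_l$. This leaves the output unchanged, makes all layers 1-Lipschitz, and replaces $(C_l,\sigma_l)$ by $(\Lambda_lC_l,\Lambda_l\sigma_l)$. So we assume $\ell_l=\Lambda_l=1$. We absorb any initial known layers into $\mu$, so that $1\in\mathcal L$.

For $\mathcal J\subseteq\mathcal L$, write $\mathcal J^c=\mathcal L\setminus\mathcal J$, and define $\Gamma_{\mathcal J}$ and $\Sigma_{\mathcal J}$ by restricting the sums to $\mathcal J$. Put

$$\gamma_l=C_l\sqrt{D_l},\qquad\eta_l=C_l/\sqrt N,\qquad\delta=\Gamma/\sqrt N\ge\sum_l\eta_l .$$

The symbol $O(\eta)$ denotes a vector of norm at most $c\eta$.

Let $\mathcal U_l$ be the set of 1-Lipschitz maps $\mathcal D_{l-1}\to\mathcal D_l$ in $\phi_l+C_l\overline{\operatorname{conv}}\,\mathcal H_l$. It is convex and compact.

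**Rounding.** For $l\in\mathcal L$, partition $\mathcal D_{l-1}$ into finitely many Borel cells of diameter at most $\eta_l$, on each of which every $h\in\mathcal H_l$ varies by at most $N^{-1/2}$. This is possible because a compact set of maps is equicontinuous. Let $[z]$ be a fixed representative of the cell of $z$.

Round $Y-\phi_l(Z)$ to a point $\tilde Y$ of a finite $\eta_l$-net inside the ball of radius $\sigma_l$. The procedure uses only the pairs $([Z],\tilde Y)$, so its data take finitely many values.

**The Bayesian model.** An instance $\theta$ specifies $\mu$, the layers $u_l\in\mathcal U_l$ and the conditional laws of the labels. For each $\theta$ and $l$, fix a distribution $\pi_{\theta,l}$ on the net of $\mathcal H_l$ whose mean is uniformly within $N^{-1/2}$ of $g_l$.

Draw $\theta$ from a finitely supported prior. Given $\theta$, draw the training samples and an independent test path $X_1,X_2,\dots$ with labels. Let $W_l=([X_l],\tilde Y_l)$ be the rounded test pair of layer $l$. A *side variable* is a finite-valued variable generated from $\theta$ with independent randomness. We denote the joint law by $P$.

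Independently of all this, draw $\tau$ uniformly from $[0,1/2]$. Given $\tau$, let $K_l$, for $l\in\mathcal L$, be independent Poisson$(\tau N)$ variables capped at $N$. Chebyshev's inequality gives

$$P(K_l=N)\le2/N. \tag{5}$$

Let $F$ consist of $K=(K_l)$ and the first $K_l$ rounded training pairs of each layer. Define

$$\bar u_l=\mathbb E[u_l\mid F]\in\mathcal U_l,\qquad \bar g_l=\mathbb E[g_l\mid F],\qquad e_l=u_l(X_l)-\bar u_l(X_l).$$

Note that $\|u_l-\bar u_l\|_\infty\le2C_l$. Let $\bar f$ be the composition with learned layers $\bar u_l$.

### A.2 The shared information budget

We write $I$ for mutual information.

**Lemma 1.** Let $(S,T)$ be a side variable and put $i_l(k)=I(S;W_l\mid T,F,K=k)$. Then

$$
\sum_{l\in\mathcal L}\mathbb E\big[\mathbf 1_{\{K_l<N\}}\,i_l(K)\big]\le\frac2N I(S;\theta\mid T),
$$

and for every $l\in\mathcal L$,

$$
I(S;W_l\mid T,F)\le\frac4NI(S;\theta\mid T).
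$$

*Proof.* Let $G(k)$ be the mutual information, given $T$, between $S$ and the first $k_l$ rounded pairs of all layers. By data processing, $0\le G\le I(S;\theta\mid T)$.

Given $\theta$, the pair $W_l$ is an independent copy of a training pair. So if $k_l<N$, the chain rule shows that raising $k_l$ by one raises $G$ by $i_l(k)$. Differentiating the Poisson weights gives

$$
\frac{d}{d\tau}\mathbb E[G(K)\mid\tau]=N\sum_l\mathbb E\big[\mathbf 1_{\{K_l<N\}}i_l(K)\mid\tau\big].
$$

Integration over $[0,1/2]$ proves the first claim. The second follows from the first, from (5), and from $i_l\le I(S;\theta\mid T)$. ∎

**Lemma 2.** Let $S$ be a side variable and $\beta_l=\mathbb E[e_l\mid F,[X_l],S]$. For every $\mathcal J\subseteq\mathcal L$,

$$
\sum_{l\in\mathcal J}\|\beta_l\|_{L^2}\le\frac c{\sqrt N}\Big(\Sigma_{\mathcal J}\sqrt{I(S;\theta)}+\Gamma_{\mathcal J}\Big). \tag{6}
$$

The same bound holds if each $\beta_l$ conditions on some function of $S$ in place of $S$. Moreover, $\mathbb E\|e_l\|^2\le cr_l$.

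*Proof.* Write $\mathbb E_1=\mathbb E[\,\cdot\mid F,[X_l]]$ and $\mathbb E_2=\mathbb E[\,\cdot\mid F,[X_l],S]$. Draw a neuron $h\sim\pi_{\theta,l}$. Since the labels are unbiased,

$$
\mathbb E_2\tilde Y_l=C_l\,\mathbb E_2[g_l(X_l)]+O(\eta_l),\qquad
\mathbb E_1\tilde Y_l=C_l(\mathbb E_1h)([X_l])+O(\eta_l).
$$

Also $C_l\bar g_l(X_l)=C_l\,\mathbb E[h\mid F]([X_l])+O(\eta_l)$. Hence

$$
\beta_l=\big(\mathbb E_2\tilde Y_l-\mathbb E_1\tilde Y_l\big)+C_l\big(\mathbb E_1h-\mathbb E[h\mid F]\big)([X_l])+O(\eta_l).
$$

By Pinsker's inequality, the means of a vector of norm at most $s$ under two laws differ by at most $s\sqrt{2\,\mathrm{KL}}$. Given $K$, the first term therefore has mean square at most $2\sigma_l^2i_l(K)$, with $T$ trivial. By Lemma 1, the second has mean square at most

$$2C_l^2\,I(h;[X_l]\mid F)\le8C_l^2D_l/N.$$

On $\{K_l=N\}$ we use $\|\beta_l\|\le2C_l$ and (5) instead. Altogether,

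$$
\|\beta_l\|_{L^2}\le\sigma_l\big(2\,\mathbb E[\mathbf 1_{\{K_l<N\}}i_l(K)]\big)^{1/2}+c\gamma_l/\sqrt N .
$$

Cauchy–Schwarz and Lemma 1 give (6). Conditioning on less can only decrease the $L^2$ norms.

For the last claim, let $S$ consist of $n$ independent draws $h_i\sim\pi_{\theta,l}$, so that $I(S;\theta)\le nD_l$. The conditional mean $\beta_l$ predicts $e_l$ in mean square at least as well as $C_l(n^{-1}\sum_ih_i-\bar g_l)([X_l])$ does. Thus $\mathbb E\|e_l-\beta_l\|^2\le cC_l^2(1/n+1/N)$. Together with (6) for $\mathcal J=\{l\}$, this gives

$$\mathbb E\|e_l\|^2\le c\big(C_l^2/n+\sigma_l^2nD_l/N\big).$$

If $r_l\le C_l^2$, take $n=\lceil C_l^2/r_l\rceil$. Otherwise use $\|e_l\|\le2C_l$. ∎

### A.3 Propagation of perturbations

For a bounded centered random vector $\zeta$ and a fixed vector $x$,

$$\mathbb E\cosh\|x+\zeta\|\le\cosh\|x\|\,\big(\mathbb E\cosh\|\zeta\|\big)^2. \tag{7}$$

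This is a form of Pinelis's inequality, and we recall its proof. The Hessian of $x\mapsto\cosh\|x\|$ has operator norm at most $\cosh\|x\|$, and $\cosh\|x+s\zeta\|\le e^{s\|\zeta\|}\cosh\|x\|$ for $s\ge0$. Taylor's formula therefore bounds the left side by

$$\cosh\|x\|\,\big(1+\mathbb E[e^{\|\zeta\|}-1-\|\zeta\|]\big).$$

Now use $e^y-1-y\le2(\cosh y-1)$ and $1+2(a-1)\le a^2$.

**Lemma 3.** Let $t,q>0$. Consider bounded processes adapted to a filtration $(\mathcal G_l)$, with $\Delta_0=0$, $b_l\ge0$ and

$$\Delta_l\le\|x_l+\zeta_l+\xi_l\|+b_l .$$

Assume that:

- $x_l$ is $\mathcal G_{l-1}$-measurable and $\|x_l\|\le\Delta_{l-1}$;
- $\zeta_l$ and $\xi_l$ are centered given $\mathcal G_{l-1}$;
- $\mathbb E[\cosh(q\|\zeta_l\|/t)\mid\mathcal G_{l-1}]\le e^{v_l}$, for constants with $\sum_lv_l\le16q$.

Then

$$
\Pr\Big(\Delta_L>34t+\sum_lb_l\Big)\le2e^{-q}+t^{-2}\sum_l\mathbb E\|\xi_l\|^2 .
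$$

*Proof.* Set $U_0=V_0=0$. With $0/0=0$, define

$$
a_l=\frac{x_l}{U_{l-1}+V_{l-1}+\sum_{j<l}b_j},\qquad U_l=\|U_{l-1}a_l+\zeta_l\|,\qquad V_l=\|V_{l-1}a_l+\xi_l\| .
$$

By induction, $\|a_l\|\le1$ and $\Delta_l\le U_l+V_l+\sum_{j\le l}b_j$. Applying (7) conditionally gives $\mathbb E\cosh(qU_L/t)\le e^{32q}$, so $\Pr(U_L>33t)\le2e^{-q}$. Expanding squares gives $\mathbb EV_L^2\le\sum_l\mathbb E\|\xi_l\|^2$. Markov's inequality for $V_L^2$ completes the proof. ∎

### A.4 Replacing true layers by posterior means

For $\mathcal J\subseteq\mathcal L$, let $f^{\mathcal J}$ use $u_l$ on $\mathcal J$, $\bar u_l$ on $\mathcal J^c$, and the known operators elsewhere. Thus $f^{\mathcal L}=f$ and $f^\emptyset=\bar f$.

**Proposition 1.** For $\mathcal A\subsetneq\mathcal B\subseteq\mathcal L$,

$$
\mathbb E\|f^{\mathcal B}(X)-f^{\mathcal A}(X)\|^2\le c\Big(\frac{\Gamma_{\mathcal B}\Sigma_{\mathcal A^c}}{\sqrt N}+\lambda\sum_{l\in\mathcal B^c}r_l+\lambda^2\delta^2\Big).
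$$

*Proof.* We first prove a tail bound. Fix $t\ge\delta$ and $q\ge1$. Throughout, $\mathcal J$ is either $\mathcal A$ or $\mathcal B$.

**Step 1: A random sketch.** Call $l\in\mathcal B$ *active* if $\sqrt{D_l}\le\Gamma_{\mathcal B}/t$. For such $l$, put

$$w_l=\frac{t^2\sqrt{D_l}}{q\,\Gamma_{\mathcal B}}\le\frac tq,\qquad \nu_l=\frac{C_l}{w_l}.$$

Take $\lceil\nu_l\rceil$ slots. Independently fill each one, with probability $\nu_l/\lceil\nu_l\rceil$, with a draw from $\pi_{\theta,l}$. Let $S_l$ be the result, and let $S_l$ be empty for all other layers. Given $\theta$, the $S_l$ are independent.

The pattern of filled slots is independent of $\theta$. Hence $S=(S_l)$ satisfies

$$I(S;\theta)\le\sum_l\nu_lD_l\le H:=q\,\Gamma_{\mathcal B}^2/t^2. \tag{8}$$

For $l\in\mathcal B$, define

$$\tilde u_l=\phi_l+w_l\sum_{h\in S_l}h,\qquad \epsilon_l=\tilde u_l-\mathbb E[\tilde u_l\mid\theta],$$

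with $\tilde u_l=\phi_l$ if $l$ is inactive. Put $\rho_l=\eta_l$ for active $l$ and $\rho_l=C_l$ for inactive $l$. Inactive layers have $C_l\le t\gamma_l/\Gamma_{\mathcal B}$, so

$$\|\tilde u_l-\epsilon_l-u_l\|_\infty\le\rho_l,\qquad\sum_{l\in\mathcal B}\rho_l\le\delta+t\le2t. \tag{9}$$

For active $l$ and fixed $\theta$ and $z$, the vector $\epsilon_l(z)$ is a sum of independent centered terms. Each has norm at most $2t/q$, and their total variance is at most $C_lw_l$. Iterating (7) and using $\cosh y\le1+2y^2$ on $[0,4]$, we get

$$
\mathbb E\big[\cosh(2q\|\epsilon_l(z)\|/t)\mid\theta\big]\le e^{v_l},\qquad v_l=16q\gamma_l/\Gamma_{\mathcal B}. \tag{10}
$$

This holds trivially for inactive $l$, and $\sum_{l\in\mathcal B}v_l=16q$.

Let $\tilde f^{\mathcal J}$ be $f^{\mathcal J}$ with $u_l$ replaced by $\Pi_l\circ\tilde u_l$ for $l\in\mathcal J$. It depends only on $(F,S)$. Let $y_0=[X],y_1,\dots,y_L$ be its trajectory.

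Compare this with the trajectory of $f^{\mathcal J}$ from $[X]$. Reveal $(\theta,F,X)$ first and then $S_1,S_2,\dots$. Projection does not increase the distance to a point of $\mathcal D_l$. So Lemma 3 applies with $\zeta_l=\epsilon_l(y_{l-1})$ and $b_l=\rho_l$ on $\mathcal J$, and with no other perturbations. Since $f^{\mathcal J}$ is 1-Lipschitz and $\|X-[X]\|\le t$,

$$P\big(\|f^{\mathcal J}(X)-\tilde f^{\mathcal J}([X])\|>37t\big)\le2e^{-q}. \tag{11}$$

**Step 2: A resampled path.** We define a second law $Q$, under which the instance is redrawn at every learned layer.

Draw $(F,z_0)$ from the $P$-law of $(F,[X])$. At a known layer, set $z_l=u_l(z_{l-1})$. At a learned layer, draw a new copy of $(\theta,X_l,S_l)$ from its $P$-conditional law given the current values of $F$ and $S_{<l}$ and given $[X_l]=[z_{l-1}]$. Then set $z_l=u_l(X_l)$. Under $Q$, the symbols $u_l,X_l,e_l,\epsilon_l$ refer to the copy drawn at layer $l$.

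By induction, $(F,S_{\le l},z_l)$ has the $P$-law of $(F,S_{\le l},X_{l+1})$ for every $l\ge1$. Indeed, a known layer applies the same map to both. At a learned layer, the conditioning variables have their $P$-law by the induction hypothesis, and the new variables are drawn from their $P$-conditional law.

Consequently, the construction is well defined, and at each learned layer $(F,S_{\le l},\theta,X_l)$ has the same law under $Q$ and $P$. Moreover, given the past and the new $(\theta,X_l)$, the variable $S_l$ is a fresh sketch of that $\theta$.

**Step 3: Comparing $P$ and $Q$.** In this step we restrict both laws to $(F,[X],S)$, identifying $z_0$ with $[X]$. Let $P_0$ be the law under which $(F,[X])$ is as in $P$ and $S$ is drawn from $P(\,\cdot\mid F)$. Lemma 1 and (8) give

$$\mathrm{KL}(P\|P_0)=I(S;[X]\mid F)\le4H/N .$$

The $Q$-law of $S_l$ given $(F,z_0,S_{<l})$ is a mixture, over $[z_{l-1}]$, of the laws $P(S_l\in\cdot\mid F,S_{<l},[X_l]=[z_{l-1}])$. We apply the chain rule, convexity of KL and the equality of marginals from Step 2, and then Lemma 1:

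$$
\mathrm{KL}(Q\|P_0)\le\sum_{l\in\mathcal L}I(S_l;[X_l]\mid F,S_{<l})\le\frac4N\sum_{l\in\mathcal L}I(S_l;\theta\mid S_{<l})\le\frac{4H}N .
$$

For any two laws and any event, the square roots of the two probabilities differ by at most the Hellinger distance, and hence by at most $\sqrt{\mathrm{KL}}$. So every event $E$ determined by $(F,[X],S)$ satisfies

$$P(E)\le2Q(E)+32H/N. \tag{12}$$

**Step 4: Both sketched networks follow the resampled path.** Under $Q$, let $(y_l)$ be the trajectory of $\tilde f^{\mathcal J}$ from $z_0$, and put $\Delta_l=\|z_l-y_l\|$. Let $\mathcal G_{l-1}$ contain everything drawn before layer $l$. If $l\in\mathcal J$, let it also contain the copy $(\theta,X_l)$ of layer $l$.

Write $\mathbb E'=\mathbb E_P[\,\cdot\mid F,[X_l],S_{\le l}]$ and $\beta_l=\mathbb E'e_l$. For $l\in\mathcal J^c$, applying $\mathbb E'$ to a function of the layer's copy is the same as taking its $Q$-expectation given $\mathcal G_{l-1}$ and $S_l$.

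We now check the hypotheses of Lemma 3. Perturbations that are not mentioned are zero.

*Known layers.* Take $x_l=z_l-y_l$.

*Layers in $\mathcal J$.* Take $x_l=u_l(z_{l-1})-u_l(y_{l-1})$, $\zeta_l=-\epsilon_l(y_{l-1})$ and $b_l=\rho_l+\eta_l$. The hypotheses follow from (9), (10) and $\|X_l-z_{l-1}\|\le\eta_l$.

*Layers in $\mathcal J^c$.* Take $x_l=\bar u_l(z_{l-1})-\bar u_l(y_{l-1})$. Then

$$z_l-y_l=x_l+(e_l-\beta_l)+\beta_l+O(\eta_l).$$

There are two cases.

- If $l\notin\mathcal B$, take $\xi_l=e_l-\beta_l$ and $b_l=\|\beta_l\|+c\eta_l$. Step 2 and Lemma 2 give $\mathbb E_Q\|\xi_l\|^2\le cr_l$.

- If $l\in\mathcal B\setminus\mathcal J$, then (9) gives
 $$e_l=(\tilde u_l-\bar u_l)([X_l])-\epsilon_l([X_l])+O(\rho_l+\eta_l).$$
 The first term is unchanged by $\mathbb E'$. Hence $e_l-\beta_l=\zeta_l+O(\rho_l+\eta_l)$, where
 $$\zeta_l=\mathbb E'[\epsilon_l([X_l])]-\epsilon_l([X_l]).$$
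 This vector is centered given $\mathcal G_{l-1}$. By convexity, Jensen's inequality and (10),
 $$\mathbb E_Q[\cosh(q\|\zeta_l\|/t)\mid\mathcal G_{l-1}]\le\mathbb E_Q[\cosh(2q\|\epsilon_l([X_l])\|/t)\mid\mathcal G_{l-1}]\le e^{v_l}.$$
 Take $b_l=\|\beta_l\|+c(\rho_l+\eta_l)$.

Altogether, $\sum_lb_l\le ct+\sum_{l\in\mathcal A^c}\|\beta_l\|$. Each $\beta_l$ has the same law under $P$ and $Q$. So Minkowski's inequality, (6) and (8) give

$$
\mathbb E_Q\Big(\sum_{l\in\mathcal A^c}\|\beta_l\|\Big)^2\le c\big(\Sigma_{\mathcal A^c}^2H/N+\delta^2\big).
$$

By Lemma 3 and Markov's inequality, there is an absolute constant $c_1$ with

$$
Q\big(\|z_L-\tilde f^{\mathcal J}(z_0)\|>c_1t\big)\le2e^{-q}+\frac c{t^2}\Big(\sum_{l\in\mathcal B^c}r_l+\frac{\Sigma_{\mathcal A^c}^2H}N+\delta^2\Big). \tag{13}
$$

**Step 5: Integration.** The path $(z_l)$ is the same for $\mathcal J=\mathcal A$ and $\mathcal J=\mathcal B$. So (13) bounds the $Q$-probability of

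$$E=\big\{\|\tilde f^{\mathcal B}([X])-\tilde f^{\mathcal A}([X])\|>2c_1t\big\}.$$

Transfer this bound to $P$ by (12), noting that $H/N\le q\delta^2/t^2$, and apply (11) twice. With $\Delta=\|f^{\mathcal B}(X)-f^{\mathcal A}(X)\|$ and $c_2=2c_1+74$, we obtain

$$
P(\Delta>c_2t)\le c\Big(e^{-q}+\frac{\sum_{l\in\mathcal B^c}r_l+q\delta^2}{t^2}+\frac{q\,\Gamma_{\mathcal B}^2\Sigma_{\mathcal A^c}^2}{Nt^4}\Big).
$$

The variable $\Delta$ does not depend on the sketch, so this holds for all $t\ge\delta$ and $q\ge1$.

Put $t_0^2=\Gamma_{\mathcal B}\Sigma_{\mathcal A^c}/\sqrt N+\delta^2$. For $t\ge t_0$, choose $q=1+3\log(t/t_0)$. Since $\Delta\le2\sum_lC_l\le2\Gamma$,

$$
\mathbb E\Delta^2\le c_2^2\Big(t_0^2+\int_{t_0}^{\max\{t_0,\Gamma\}}2t\,P(\Delta>c_2t)\,dt\Big).
$$

The first and third terms of the tail bound contribute at most $ct_0^2$. Because $\Gamma/t_0\le\sqrt N$, the second contributes at most $c(\lambda\sum_{l\in\mathcal B^c}r_l+\lambda^2\delta^2)$. ∎

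### A.5 Completion of the proof

**Bayes risk.** We show that $\mathbb E\|f(X)-\bar f(X)\|^2\le c\,\mathcal E$.

The second entry of (4) is Proposition 1 with $\mathcal A=\emptyset$ and $\mathcal B=\mathcal L$. For the third, the $\bar u_l$ are 1-Lipschitz, so $\|f(X)-\bar f(X)\|\le\sum_l\|e_l\|$, and Lemma 2 applies.

For the first entry, list the learned layers as $l_1,\dots,l_m$ in nondecreasing order of $\gamma_l/\sigma_l^2$. Put

$$G_k=\sum_{i\le k}\gamma_{l_i},\qquad T_k=\Big(\sum_{i\ge k}\sigma_{l_i}^2\Big)^{1/2}.$$

Fix $k$ and let $\kappa=\gamma_{l_k}/\sigma_{l_k}^2$. The ordering gives

$$
\gamma_{l_i}\le\kappa^{1/3}(\gamma_{l_i}\sigma_{l_i})^{2/3}\quad(i\le k),\qquad
\sigma_{l_i}^2\le\kappa^{-2/3}(\gamma_{l_i}\sigma_{l_i})^{2/3}\quad(i\ge k).
$$

Since $\gamma_l\sigma_l=\sqrt N\,r_l$, summing and multiplying yields $G_kT_k\le\sqrt N\,R$.

Let $\mathcal B_j=\{l_i:G_i\le2^j\delta\}$ for $0\le j\le\lceil\log_2\sqrt N\rceil$. The last of these sets is $\mathcal L$, and $\|f^{\mathcal B_0}-\bar f\|_\infty\le2\delta$.

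If $\mathcal B_j\ne\mathcal B_{j-1}$, let $k$ be the first index with $l_k\notin\mathcal B_{j-1}$. Then $\Gamma_{\mathcal B_j}\le2G_k$ and $\Sigma_{\mathcal B_{j-1}^c}=T_k$. As $\sum_lr_l\le R$, Proposition 1 gives

$$\mathbb E\|f^{\mathcal B_j}(X)-f^{\mathcal B_{j-1}}(X)\|^2\le c(\lambda R+\lambda^2\delta^2).$$

Minkowski's inequality over at most $c\lambda$ steps gives $c(\lambda^3R+\lambda^4\delta^2)$, as required.

**Removing the prior.** Round each $\bar u_l$ to a fixed finite $\eta_l$-net of $\mathcal U_l$. The output moves by at most $\sum_l\eta_l$, and $(\sum_l\eta_l)^2\le\mathcal E$.

There are only finitely many deterministic rules from the rounded data to these nets. Associate with each instance $\theta$ the vector of risks of all these rules. The Bayes bound holds for some fixed value of $K$. Hence every convex combination of risk vectors has a coordinate at most $c\,\mathcal E$.

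The convex hull of the risk vectors is therefore disjoint from the open orthant in which all coordinates exceed $c\,\mathcal E$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector. Drawing a rule from this vector gives risk at most $c\,\mathcal E$ for every $\theta$.

**Finite widths.** Let $u_l^*=\phi_l+C_lg_l^*\in\mathcal U_l$ be the selected layers. Since $\mathcal H_l$ is compact, $g_l^*$ is the mean of a distribution on $\mathcal H_l$. Draw $n_l$ neurons independently from this distribution to form $\hat u_l$.

Let $(\hat z_l)$ and $(z^*_l)$ be the two trajectories from the same input. The sampling error of layer $l$ is centered given the earlier layers, and $u_l^*$ is 1-Lipschitz. Therefore

$$\mathbb E\|\hat z_l-z_l^*\|^2\le\mathbb E\|\hat z_{l-1}-z_{l-1}^*\|^2+C_l^2/n_l,$$

with no last term for known layers. Summing over the layers and applying $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ once proves Theorem 1. ∎

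## Appendix B: Proof of Theorem 2

By the rescaling of Appendix A.1, we may assume $\ell_l=1$.

**Construction.** Fix a nonempty $\mathcal J\subseteq\mathcal L$, let $D=\min_{l\in\mathcal J}D_l$, and fix a number $\mathcal N\in[D,Nm]$. Put

$$s=\big\lceil\sqrt{6\mathcal N/D}\,\big\rceil,\qquad M=\lceil e^{D/2}\rceil.$$

Then $s\le Nm\le e^{D/8}/4$, $sM\le e^D$ and $s\le c\sqrt{\mathcal N/D}$.

Set $C_l=0$ for known layers. Let

$$\alpha=1-\frac1{2L},\qquad\rho=4L\max_lC_l,\qquad A=4Nm\sum_lC_l,$$

and note that $\alpha^L\ge1/2$. States are pairs $(y,a)\in\mathbb R^{s\times M}\times\mathbb R$, with domains

$$\mathcal D_l=\Big\{\|y\|_\infty\le\alpha^l\rho,\ \ |a|\le A+\sum_{j\le l}C_j\Big\}.$$

All known operators and all $\phi_l$ are multiplication by $\alpha$. For $l\in\mathcal J$, the neurons are the $sM$ maps

$$h_{j,i}(y,a)=\big(0,\ y_{j,i}/(\alpha^{l-1}\rho)\big).$$

The other learned layers have $\mathcal H_l=\{0\}$ and exact labels. Every map in $\phi_l+C_l\operatorname{conv}\mathcal H_l$ sends $\mathcal D_{l-1}$ into $\mathcal D_l$ and has Lipschitz constant at most $\alpha+2C_l/\rho\le1$.

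Let $X=(\rho\xi,a)$, where $\xi$ has independent uniform sign entries and $a$ is independent and uniform on $[-A,A]$. Draw $\omega$ uniformly from $\{1,\dots,M\}^s$, and set $g_l=s^{-1}\sum_jh_{j,\omega_j}$ for all $l\in\mathcal J$. The last coordinate of the resulting target $f_\omega(X)$ is $\alpha^La+Bg_\omega(\xi)$, where

$$
g_\omega(\xi)=\frac1s\sum_{j=1}^s\xi_{j,\omega_j},\qquad B=\sum_{l\in\mathcal J}\alpha^{L-l}C_l\ge\frac12\sum_{l\in\mathcal J}C_l .
$$

For $l\in\mathcal J$, the label is $\alpha Z+(0,\pm\sigma_l)$, where the sign has conditional mean $C_lg_\omega(\xi)/\sigma_l$. Assumptions 1–3 hold.

**Lemma 4.** Suppose a rule sees samples from layers in $\mathcal J$, and the sum of $C_l^2/\sigma_l^2$ over all samples it sees is at most $\mathcal N$. If the rule outputs a pair $(\hat\jmath,\hat\imath)$, then $\Pr(\hat\imath=\omega_{\hat\jmath})\le1/2$.

*Proof.* The last input coordinate of layer $l$ is $\alpha^{l-1}a$ plus a shift that depends on $(\xi,\omega)$ and has size at most $\sum_jC_j$. The variable $\alpha^{l-1}a$ is uniform on an interval of length at least $A$. Deleting all shifts therefore changes the law of the data by at most $1/4$ in total variation. It suffices to prove the bound $1/4$ without the shifts.

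Fix $j$, and let $P_j$ be the law obtained by deleting the $j$th summand of $g_\omega$. Under $P_j$ the data are independent of $\omega_j$, so $P_j(\hat\imath=\omega_j)=1/M$.

The $\chi^2$ divergence between signs with means $p$ and $p_0$ is $(p-p_0)^2/(1-p_0^2)$. Here $|p_0|\le1/2$ and $|p-p_0|=C_l/(s\sigma_l)$. So the likelihood ratio with respect to $P_j$ has second moment at most

$$\exp\big(4\mathcal N/(3s^2)\big)\le e^{D/4}.$$

By Cauchy–Schwarz, $\Pr(\hat\imath=\omega_j)\le(e^{D/4}/M)^{1/2}\le e^{-D/8}$. Summing over $j$ gives at most $se^{-D/8}\le1/4$. ∎

**Arbitrary estimators.** Take $\mathcal N=N\sum_{l\in\mathcal J}C_l^2/\sigma_l^2$. This is at least $D$, because $r_l\le C_l^2$.

Given an estimator $\hat f$, let $f_{\hat\omega}$ be a nearest target in $L^2(\mu)$. Apply Lemma 4 with $\hat\jmath$ uniform and $\hat\imath=\hat\omega_{\hat\jmath}$. It shows that $\hat\omega$ and $\omega$ differ in at least $s/2$ positions on average. Each such position contributes $2B^2/s^2$ to $\|f_{\hat\omega}-f_\omega\|_{L^2}^2$. Hence

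$$
\mathbb E\|\hat f-f_\omega\|_{L^2}^2\ge\frac14\,\mathbb E\|f_{\hat\omega}-f_\omega\|_{L^2}^2\ge\frac{B^2}{4s}\ge c\Big(\sum_{l\in\mathcal J}C_l\Big)^2\sqrt{D/\mathcal N}. \tag{14}
$$

Suppose that $D_l\in[D,2D]$ and $C_l/\sigma_l^2\in[\kappa,2\kappa]$ on $\mathcal J$. Then, up to absolute constants, $\mathcal N\asymp N\kappa\sum_{\mathcal J}C_l$ and $r_l\asymp C_l^{3/2}\sqrt{D/(N\kappa)}$. So (14) is at least

$$c\Big(\sum_{l\in\mathcal J}r_l^{2/3}\Big)^{3/2}.$$

For balanced layers, take $\mathcal J=\mathcal L$.

In general, discard the layers with $r_l<(2m)^{-3/2}\max_jr_j$. This loses at most half of $\sum_lr_l^{2/3}$. The hypotheses give $1\le D_l\le N$ and $2\le\sigma_l/C_l\le\sqrt N$. Since $r_l=C_l^2(\sigma_l/C_l)\sqrt{D_l/N}$, the values $C_l/\sigma_l^2$ of the remaining layers lie within a factor $(eNm)^c$ of each other.

Group these layers dyadically by $D_l$ and by $C_l/\sigma_l^2$. There are at most $c\log^2(eNm)$ groups. Taking for $\mathcal J$ the group with the largest $\sum r_l^{2/3}$ proves (a).

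**Separately trained layers.** Take $\mathcal J=\mathcal L$ and $\mathcal N=NC_l^2/\sigma_l^2$, which does not depend on $l$.

Each fitted layer determines a convex combination $\hat g_l$ of the coordinates $\xi_{j,i}$. Draw $(\hat\jmath,\hat\imath)$ according to its coefficients. This rule sees only the sample of layer $l$, so Lemma 4 gives

$$\mathbb E\langle\hat g_l,g_\omega\rangle_{L^2}=\frac1s\Pr(\hat\imath=\omega_{\hat\jmath})\le\frac1{2s},\qquad\text{whereas}\qquad\|g_\omega\|_{L^2}^2=\frac1s .$$

The last coordinate of $f_\omega-\hat f$ is $\sum_l\alpha^{L-l}C_l(g_\omega-\hat g_l)$. Its expected inner product with $g_\omega$ is therefore at least $B/(2s)$. By Cauchy–Schwarz,

$$
\mathbb E\|f_\omega-\hat f\|_{L^2}^2\ge\frac{B^2}{4s}\ge c\Big(\sum_lC_l\Big)^2\sqrt{D/\mathcal N}=cR_{\rm sep}.
$$

This proves (b). ∎
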